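# Resourceful Contextual Bandits without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badanidiyuru, Langford and Slivkins (2014) proved a regret bound of order $(1+\mathrm{OPT}/B)\sqrt{dKT\log(dKT|\Pi|)}$ for i.i.d. contextual bandits with resource constraints. We replace the leading factor by its square root and remove the i.i.d. assumption. Our environment is an adaptive adversary. Our benchmark is the best distribution over policies that, in every time interval, overspends by at most $\sigma$ rounds' worth of budget. The original problem has $\sigma=0$. We show that uneven spending costs additional regret of order $\min\{\sqrt{\sigma T},\ \sigma^{2/3}T^{1/3}\log^{1/6}|\Pi|\}$. For large policy sets and constant $K$, $d$ and $T/B\ge2$, our upper and lower bounds match up to a constant factor.

## 1 Introduction

In *resourceful contextual bandits* (RCB), a learner repeatedly sees a context, takes one of $K$ actions, collects a reward, and consumes some of $d$ limited resources, one of which is time. It competes with a finite set $\Pi$ of policies. Badanidiyuru, Langford and Slivkins (2014), henceforth BLS, introduced the problem. For i.i.d. rounds with a known context distribution, horizon $T$ and smallest budget $B$, their main theorem bounds regret by
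$$O\Big(\big(1+\mathrm{OPT}/B\big)\sqrt{dKT\log(dKT|\Pi|)}\Big).\tag{1}$$
Agrawal, Devanur and Li (2016) removed the factor $\sqrt d$ and the need to know the context distribution.

The i.i.d. assumption fits applications such as ad allocation poorly. Queries arrive in waves, so even a fixed rule spends faster at some hours than at others. BLS singled out a suitably restricted adversary as the most important extension of their model. They also asked whether (1) can be improved when $B\ll T$. We address both questions.

**Our model.** An adaptive adversary chooses a new outcome distribution in each round. Let $\rho=B/T$. For a distribution $P$ over $\Pi$, let $r_t(P)$ and $c_{t,i}(P)$ be its expected reward and its expected consumption of resource $i$ in round $t$. Call $P$ *$\sigma$-paced* if
$$\sum_{t\in I}c_{t,i}(P)\le\rho\,(|I|+\sigma)\qquad\text{for every resource }i\text{ and every interval }I\subseteq[T].$$
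The benchmark, chosen in hindsight, is
$$\mathrm{OPT}_\sigma=\mathbb E\Big[\max_{\sigma\text{-paced }P}\ \sum_{t\le T}r_t(P)\Big].$$
Regret is $\mathrm{OPT}_\sigma-\mathrm{REW}$, where $\mathrm{REW}$ is the algorithm's expected total reward. Budgets are hard constraints, as in BLS.

**Discussion of the model.** With i.i.d. rounds, $\mathrm{OPT}_0$ is at least the benchmark of BLS. The case $\sigma=0$ also covers adversarial rewards with i.i.d. contexts and consumption. If the law of contexts and consumption has a period $w$ dividing $T$, then every budget-feasible distribution is $w$-paced. In any environment, every budget-feasible distribution is $T$-paced. Only the mixture has to be paced; the policies in its support may spend arbitrarily.

**Our contributions: main algorithm.** Let $D=d\log(eT/B)$ and $L=\log|\Pi|+D$, and define
$$\mathcal R(H)=\sqrt{KLH\cdot T/B}\;+\;\sqrt D\,\min\Big\{\sqrt{\sigma H},\ \sigma^{2/3}H^{1/3}L^{1/6}\Big\}.\tag{2}$$

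**Theorem 1.** *For every $\sigma\ge0$, every policy set $\Pi$ and every adaptive adversary, algorithm* RetroPricing *achieves*
$$\mathrm{REW}\ \ge\ \mathrm{OPT}_\sigma-O\big(\mathcal R(\mathrm{OPT}_\sigma+B)\big).$$
*The algorithm is given $\sigma$, but neither $\mathrm{OPT}_\sigma$ nor the context distributions.*

For $\sigma=0$ the regret is $O(\sqrt{(1+\mathrm{OPT}/B)KTL})$, which improves (1) in the original model. For instance, when $\mathrm{OPT}=\Theta(T)$, the bound (1) and its improvement by Agrawal et al. are nontrivial only for $B\gg\sqrt{KT}$. Ours is nontrivial once $B\gg KL$.

**Our contributions: lower bound.** The exponents $2/3$, $1/3$ and $1/6$ in (2) cannot be improved.

**Theorem 2.** *Let $B\le T/2$. In each case below there is a policy set with $|\Pi|\le N$ such that every algorithm suffers the stated regret on some instance with one resource besides time.*

*(a) If $2\le\sigma\le T$ and $N\ge(4T/\sigma)^4$, the regret is $\Omega\big(\min\{\sqrt{\sigma T},\ \sigma^{2/3}T^{1/3}\log^{1/6}N\}\big)$. This holds with two actions, full feedback and an oblivious adversary.*

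*(b) If $N\ge K\ge3$ and $B\ge512$, the regret is $\Omega\big(T\min\{1,\sqrt{K\log N/(B\log K)}\}\big)$. This holds with i.i.d. rounds.*

Take constant $d$, $K\ge3$, $512\le B\le T/2$, $0\le\sigma\le T$ and $N\ge\max\{K,(2T)^4\}$. By the two theorems, the minimax regret is
$$\min\Big\{T,\ \ T\sqrt{\tfrac{K\log N}{B}}+\min\big\{\sqrt{\sigma T},\ \sigma^{2/3}T^{1/3}\log^{1/6}N\big\}\Big\}$$
up to a factor $O(\sqrt{\log K}+\sqrt{\log(T/B)})$. In particular, suppose that $K$ and $T/B$ are constant and $N$ is polynomial in $T$. Then the i.i.d. rate survives if and only if $\sigma=O(T^{1/4}\sqrt{\log T})$.

**Our contributions: many resources.** A simpler algorithm gives up the $\sigma^{2/3}$ term in exchange for logarithmic dependence on $d$.

**Theorem 3.** *In the setting of Theorem 1, there is an algorithm with regret*
$$O\Big(\sqrt{\tfrac{\mathrm{OPT}_\sigma}{B}\;T\,\big(K\log|\Pi|+\log d\big)}+\sqrt{\sigma\,\mathrm{OPT}_\sigma\log d}\Big).$$

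At $\sigma=0$ this is, up to a constant, never worse than the bound of Agrawal et al. It replaces $1+\mathrm{OPT}/B$ by $\sqrt{\mathrm{OPT}/B}$ and contains no $\log T$.

*Computational issues.* Both algorithms keep one weight per policy. Unlike that of Agrawal et al., they are not oracle-efficient, and we bound only expected regret.

**Discussion: main challenges.** A primal-dual algorithm puts prices on the resources. A bursty benchmark can buy whenever prices dip, and so it gains in proportion to the total movement of the prices. Slowing the prices down leads to regret $\sqrt{\sigma T}$. Nor can we simply enumerate sparse mixtures: pacing imposes one constraint per interval, so the best mixture may have a large support.

We instead fix the price of an epoch *after the epoch is over*. Such a price responds to the spending it is charged on. Every price movement then earns a surplus, which offsets most of the benchmark's gain. To make this possible, the algorithm must have low regret for all nearby prices at once, under bandit feedback. Lemma 7 provides this guarantee.

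**Organization of the paper.** Sections 2–3 cover related work and preliminaries. Sections 4–6 define and analyze the main algorithm. Sections 7 and 8 prove Theorems 2 and 3, and Section 9 lists open questions.

## 2 Related work

Bandits with knapsacks were introduced by Badanidiyuru, Kleinberg and Slivkins (2013). For i.i.d. contexts and arbitrary policy sets, the best published bound we know of is that of Agrawal et al. (2016). Work that assumes a model for the expected outcomes, such as Han et al. (2023) and Chzhen et al. (2023), concerns a different setting.

Against an unrestricted adversary, sublinear regret is impossible (Mannor et al., 2009; Immorlica et al., 2022), which motivates restricted benchmarks. Liakopoulos et al. (2019) require feasibility on every window of a given length. Stradi et al. (2025) obtain regret $\tilde O(\sqrt T/\rho)$ against benchmarks that follow a spending plan; the uniform plan is our case $\sigma=0$. Our pacing condition is the burstiness constraint of Cruz (1991).

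The closest work is Braverman et al. (2025). For one resource and a bounded reward-to-cost ratio, they compete with a finite set $F$ of strategies, each within earth mover's distance $E$ of even spending. Their regret is $O(\sqrt{KT\log|F|}+\sqrt E)$, and Braverman et al. (2026) study its tightness. In our terms, their slowly moving prices give $\sqrt{\sigma T}$. Lemma 4 is a version of their summation-by-parts argument. Their lower bound uses random-walk rewards and a benchmark that is re-chosen in every window. We borrow the random walk and determine how much of that freedom a fixed mixture of few policies has.

Several other ingredients are known. The Lagrangian game and the treatment of early stopping follow Immorlica et al. We use exponential weights over policies (Auer et al., 2002), implicit exploration (Neu, 2015), linear multiplicative updates (Cesa-Bianchi et al., 2007) and Bregman proximal steps (Chen and Teboulle, 1993). Suppressing unlikely actions is the device behind the first-order bounds of Allen-Zhu et al. (2018) and Marinov (2026); we do it by subtracting a threshold. Lemma 10 is a special case of known facts about random polytopes (Giannopoulos and Hartzoulaki, 2002), and we include a proof.

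## 3 Problem formulation and preliminaries

Before round $t$, the adversary uses the history to choose a joint distribution of the context $x_t$ and the outcomes of all actions. The algorithm sees $x_t$, plays $a_t$, and observes its own reward $r_t\in[0,1]$ and consumption $c_t\in[0,1]^{d-1}$. Vectors are indexed by the $d-1$ resources other than time.

Play ends after round $T$, or in the first round in which a budget is exceeded. In the latter case that round's reward is not counted. The adversary's distributions are defined for all $T$ rounds.

As in BLS, we rescale so that all budgets equal $B\le T$. There is a null action with no reward and no consumption, and $\Pi$ contains the policy that always plays it. We write $N=|\Pi|$ and assume $N,K,d\ge2$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $r_I(P)=\sum_{t\in I}r_t(P)$.

For i.i.d. rounds, BLS (Section 3.1) show that some $P$ has $c_i(P)\le\rho$ for all $i$ and $T\,r(P)\ge\mathrm{OPT}$. Hence $\mathrm{OPT}_0\ge\mathrm{OPT}$.

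We will twice use the following consequence of Jensen's inequality. If $Z(\pi)>0$ and $\mathbb E Z(\pi)\le1$ for each $\pi\in\Pi$, then $\xi=\log\big(\frac1N\sum_\pi Z(\pi)\big)$ satisfies
$$\mathbb E\,\xi\le0\qquad\text{and}\qquad\log Z(\pi)\le\log N+\xi\ \text{ for all }\pi.\tag{3}$$

### 3.1 Prices and the benchmark

Prices lie in $\mathcal Y=\{\lambda\in\mathbb R_+^{d-1}:\|\lambda\|\le1/\rho\}$.

**Lemma 4.** *For any $\sigma$-paced $P$, any interval $I=[t_1,t_2]$ and any prices $\lambda_t\in\mathcal Y$,*
$$\sum_{t\in I}\lambda_t\cdot c_t(P)\le\rho\sum_{t\in I}\|\lambda_t\|+\sigma+\rho\sigma\sum_{t_1\le t<t_2}\|(\lambda_{t+1}-\lambda_t)_+\|.$$

*Proof.* For each $i$,
$$\sum_{t\in I}\lambda_{t,i}(c_{t,i}(P)-\rho)=\int_0^\infty\sum_{t\in I:\,\lambda_{t,i}>z}(c_{t,i}(P)-\rho)\,dz.$$
The index set of the inner sum is a union of maximal intervals, each contributing at most $\rho\sigma$. The number of these intervals integrates to $\lambda_{t_1,i}+\sum_t(\lambda_{t+1,i}-\lambda_{t,i})_+$. Sum over $i$ and use $\rho\|\lambda_{t_1}\|\le1$. ∎

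### 3.2 Restarts

Both algorithms handle the unknown $\mathrm{OPT}_\sigma$ by restarting. Fix $\chi\in\{0,1\}$ and a continuous, concave, increasing function $\mathcal R$ with
$$\mathcal R(0)=0,\qquad\mathcal R(H)\ge\sqrt H,\qquad2^{1/3}\mathcal R(H)\le\mathcal R(2H)\le2^{1/2}\mathcal R(H).$$
The function (2) has these properties. Let $H_0\ge280^2$ solve $\mathcal R(H_0)=H_0/280$.

Time is split into *phases* with *targets* $H=H_0,2H_0,4H_0,\dots$. For a phase occupying the rounds $I$, put
$$\epsilon=\frac{\mathcal R(H)}H\le\frac1{280},\qquad G=\sum_{t\in I}r_t,\qquad X=\max_i\Big(\sum_{t\in I}(c_{t,i}-\rho)\Big)_+ .$$
The phase ends as soon as $G+\chi\rho|I|\ge H$, or when play ends. Thus $G+\chi\rho|I|\le2H$.

**Lemma 5.** *Suppose that in every phase, every $\sigma$-paced $P$ satisfies*
$$(1-140\epsilon)\big(r_I(P)+X/\rho\big)\le G+O(\mathcal R(H))+\zeta,\tag{4}$$
*where $\zeta$ does not depend on $P$ and has nonpositive expectation given the history before the phase. Then $v-\mathrm{REW}\le O(\mathcal R(v+\chi B))$ for every $v\in[0,\mathrm{OPT}_\sigma]$.*

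*Proof.* Since $\epsilon G\le2\mathcal R(H)$, inequality (4) gives
$$r_I(P)+X/\rho\le G+O(\mathcal R(H))+\zeta/(1-140\epsilon).$$
Sum this over the phases. If a budget is exceeded in round $\tau$, the values $X$ sum to at least $B-\rho\tau=\rho(T-\tau)$. So in every case the left sides sum to at least $r_{[T]}(P)$.

Let $Y$ be the realized total reward. The values $G$ sum to at most $Y+1$. The values $\mathcal R(H)$ grow geometrically, and the last target is at most $\max\{H_0,2(Y+\chi B)\}$. Maximizing over $P$, taking expectations and using concavity,
$$v\le\mathrm{OPT}_\sigma\le\mathrm{REW}+O\big(\mathcal R(H_0)+\mathcal R(\mathrm{REW}+\chi B)\big).$$
This proves the claim if $v\ge\max\{H_0,\mathrm{REW}\}$. If $v<\mathrm{REW}$ there is nothing to prove. If $v<H_0$, then $v\le280\,\mathcal R(v)$ by concavity. ∎

Taking $v=\mathrm{OPT}$ shows that Theorems 1 and 3, with $\sigma=0$, also hold verbatim for the benchmark of BLS.

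## 4 The algorithm: RetroPricing

We use restarts with $\chi=1$ and $\mathcal R$ from (2), and describe one phase.

**Overview of the algorithm.** A phase is divided into *epochs*. An epoch starts with a reference price $\mu$ and a prior $Q$ over policies. In each round, the algorithm finds the price near $\mu$ at which its penalized regret in the epoch is largest, and plays exponential weights for that price. When the epoch ends, it picks a closing price and re-evaluates the whole epoch at that price.

**Some details.** With $R=\mathcal R(H)$, set
$$\eta=L/R,\qquad m=R/\sqrt{LD},\qquad V=32R/D.$$
From (2) and $\epsilon=R/H$ we get
$$V=32\eta m^2,\qquad\eta m\ge1,\qquad K\eta\le\epsilon\rho,\qquad\min\Big\{\frac\sigma V,\frac{\sigma^2}{Vm}\Big\}\le\epsilon,\qquad\sigma\le R.\tag{5}$$
For the last relation, $R<H$ forces $\sigma\le H$, and then both entries of the minimum in (2) are at least $\sigma$.

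The *loss* of round $t$ at price $\lambda$ is $\ell_t(\lambda)=2-r_t+\lambda\cdot c_t$. We compare prices using the Bregman divergence of $\psi(\lambda)=-\sum_i\log(\lambda_i+1/d)$, namely
$$\Delta(\lambda,\mu)=\sum_i\varphi\Big(\frac{\lambda_i-\mu_i}{\mu_i+1/d}\Big),\qquad\varphi(z)=z-\log(1+z)\ge\min\{z^2/3,\ |z|/6\}.$$
For an epoch with reference price $\mu$, define
$$u=\rho(2+\|\mu\|)\le3,\qquad\gamma=\tfrac32\eta(2+\|\mu\|),$$
$$\mathcal B=\big\{\lambda\in\mathbb R^{d-1}:|\lambda_i-\mu_i|\le\tfrac12(\mu_i+1/d)\text{ for all }i\big\}.$$
Let $p_t$ be the action distribution in round $t$, and let $\omega_t(\pi)=\mathbf 1\{\pi(x_t)=a_t\}/(p_t(a_t)+\gamma)$. With sums over the completed rounds of the epoch, define
$$A(\lambda)=\sum_t\ell_t(\lambda),\qquad\hat A(\pi,\lambda)=\sum_t\omega_t(\pi)\ell_t(\lambda),\qquad P_\lambda(\pi)\propto Q(\pi)e^{-\eta\hat A(\pi,\lambda)},$$
$$h(\lambda)=-\frac1\eta\log\sum_\pi Q(\pi)e^{-\eta\hat A(\pi,\lambda)},\qquad F(\lambda)=A(\lambda)-h(\lambda)-V\Delta(\lambda,\mu).$$
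Write $P(a|x)$ for the probability that a policy drawn from $P$ plays $a$ on context $x$.

**Algorithm 1** (RetroPricing, one phase). Start with $Q$ uniform and $\mu_i=1/(d\rho)$ for all $i$. In each epoch:

1. While $h(\mu)<m$ and the phase has not ended:
   - choose $\lambda_t\in\arg\max\{F(\lambda):\lambda\in\mathcal B\cap\mathcal Y\}$;
   - observe $x_t$ and play $a_t\sim p_t$, where $p_t(a)\propto\big(P_{\lambda_t}(a|x_t)-3\gamma\big)_+$.
2. With $g=\sum_t(c_t-\rho\mathbf 1)$, compute the *closing price*
$$\lambda^+=\arg\max_{\lambda\in\mathcal Y}\ \lambda\cdot g-6V\Delta(\lambda,\mu).$$
3. Start the next epoch with prior $P_{\lambda^+}$ and reference price $\lambda^+$.

## 5 Correctness of the algorithm

Fix an epoch. We show that it can be re-evaluated at any price in $\mathcal B\cap\mathcal Y$, and that the closing price lies in this set. All claims in this section hold for every realization.

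By (5), $K\gamma\le\frac32\epsilon u$. The normalizer $W$ of $p_t$ therefore satisfies $0<1-3K\gamma\le W\le1$, so $p_t$ is well defined. For $\lambda\ge0$,
$$\ell_t(\lambda)\ge\max\Big\{1,\ \sum_i(\lambda_i+1/d)\,c_{t,i}\Big\}.\tag{6}$$
Applying (6) at $\mu$, every $\lambda\in\mathcal B$ satisfies
$$\tfrac12\ell_t(\mu)\le\ell_t(\lambda)\le\tfrac32\ell_t(\mu)\le\gamma/\eta,\qquad\tfrac12h(\mu)\le h(\lambda)\le\tfrac32h(\mu).\tag{7}$$
The bounds on $h$ follow from those on $\ell_t$, because $\theta\mapsto-\log\sum_\pi Q(\pi)e^{-\theta\eta\hat A(\pi,\mu)}$ is concave and vanishes at $0$. One round increases $h(\mu)$ by at most $1/\eta\le m$, so $h(\mu)\le2m$ throughout.

**Lemma 6.** *At the start of each round $t$, every $\lambda\in\mathcal B\cap\mathcal Y$ satisfies*
$$F(\lambda)\le F(\lambda_t)-\tfrac1\eta\,\mathrm{KL}(P_{\lambda_t}\|P_\lambda).$$

*Proof.* We have $P_\lambda(\pi)=Q(\pi)e^{\eta h(\lambda)-\eta\hat A(\pi,\lambda)}$. So for $\pi\sim P_\lambda$, the probability that $\hat A(\pi,\lambda)\ge h(\lambda)+z/\eta$ is at most $e^{-z}$. Since $h(\mu)<m$ at the start of a round, (5) and (7) give
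$$\mathbb E_{\pi\sim P_\lambda}\hat A(\pi,\lambda)^2\le(h(\lambda)+2/\eta)^2\le16m^2.$$
Let $\hat C(\pi)=\sum_s\omega_s(\pi)c_s$. For any vector $v$, inequality (6) gives
$$|v\cdot\hat C(\pi)|\le\hat A(\pi,\lambda)\,\max_i\frac{|v_i|}{\lambda_i+1/d}.$$
Therefore, on $\mathcal B\cap\mathcal Y$,
$$v^\top\nabla^2(-h)(\lambda)\,v=\eta\,\mathrm{Var}_{P_\lambda}(v\cdot\hat C)\le16\eta m^2\sum_i\frac{v_i^2}{(\lambda_i+1/d)^2}=\frac V2\,v^\top\nabla^2\psi(\lambda)\,v.$$
The Bregman divergence of $-h$ between $\lambda$ and $\lambda_t$ equals $b=\frac1\eta\mathrm{KL}(P_{\lambda_t}\|P_\lambda)$. The Hessian bound gives $2b\le V\Delta(\lambda,\lambda_t)$. As $A$ is affine, first-order optimality of $\lambda_t$ yields $F(\lambda)-F(\lambda_t)\le b-V\Delta(\lambda,\lambda_t)\le-b$. ∎

**Lemma 7.** *At the end of the epoch, $A(\mu)\le2h(\mu)$, and every $\lambda\in\mathcal B\cap\mathcal Y$ satisfies*
$$h(\lambda)\ge(1-14\epsilon u)A(\lambda)-V\Delta(\lambda,\mu).$$

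*Proof.* Let $F$ and $F'$ be the functions before and after round $t$, and fix $\lambda\in\mathcal B\cap\mathcal Y$. Using the distributions from before the round, write
$$\ell=\ell_t(\lambda),\qquad p=p_t(a_t),\qquad q=P_{\lambda_t}(a_t|x_t)=Wp+3\gamma,\qquad q'=P_\lambda(a_t|x_t).$$
From $\log(1-y)\le-y$, $1-e^{-y}\ge y/(1+y)$ and $\eta\ell\le\gamma$,
$$F'(\lambda)-F(\lambda)=\ell+\frac1\eta\log\Big(1-q'\big(1-e^{-\eta\ell/(p+\gamma)}\big)\Big)\le\ell\Big(1-\frac{q'}{p+2\gamma}\Big).$$
Let $z=(q-q')_+$. The binary relative entropy between $q$ and $q'$ is $\int_{q'}^q\frac{q-y}{y(1-y)}\,dy\ge z^2/(2q)$. By Lemma 6 and data processing,
$$\begin{aligned}F'(\lambda)-F(\lambda_t)&\le\ell\Big(1-\frac q{p+2\gamma}\Big)+\frac{\ell z}{p+2\gamma}-\frac{z^2}{2\eta q}\\&\le\ell\Big(1-\frac q{p+2\gamma}\Big)+\frac{\eta q\ell^2}{2(p+2\gamma)^2}.\end{aligned}$$
Since $\eta\ell\le\gamma$ and $q\le2(p+2\gamma)$, the last term is at most $\gamma\ell/(p+2\gamma)$. The subtracted threshold cancels it:
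$$F'(\lambda)-F(\lambda_t)\le\ell\,\frac{p+3\gamma-q}{p+2\gamma}=\ell\,\frac{(1-W)p}{p+2\gamma}\le3K\gamma\ell\le7\epsilon u\,\ell_t(\mu).$$
The maximum of $F$ is initially $0$, so at the end it is at most $7\epsilon uA(\mu)$. Evaluating at $\mu$ gives the first claim, since $7\epsilon u\le\frac12$. The second follows from $A(\mu)\le2A(\lambda)$. ∎

Let $\kappa=\Delta(\lambda^+,\mu)$ and $\delta_i=(\lambda_i^+-\mu_i)/(\mu_i+1/d)$.

**Lemma 8.** *We have $\lambda^+\in\mathcal B$, $\sum_i\delta_i^2\le3\kappa$ and $\rho\|\lambda^+-\mu\|\le2$. If the epoch ends with $h(\mu)\ge m$, then also*
$$\rho\sigma\|\lambda^+-\mu\|\le V\kappa+6\epsilon u\,h(\lambda^+).$$

*Proof.* Let $\delta=\max_i|\delta_i|$. By (6) and $\rho(\|\mu\|+1)\le2$, we have $\sum_i(\mu_i+1/d)|g_i|\le3A(\mu)$. Comparing $\lambda^+$ with $\mu$ in step 2, and using Lemma 7,
$$6V\kappa\le(\lambda^+-\mu)\cdot g\le3\delta A(\mu)\le6\delta h(\mu).$$
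Since $V\ge32m$ and $h(\mu)\le2m$, this gives $\kappa\le\delta/16$. If $\delta\ge\frac12$, we would have $\kappa\ge\delta/6$, a contradiction. Hence $\delta<\frac12$, so $\lambda^+\in\mathcal B$ and $\sum_i\delta_i^2\le3\kappa$. Moreover $\rho\|\lambda^+-\mu\|\le u\delta\le2$.

We now bound $\sigma u\delta$ in two ways. From $\delta^2/3\le\kappa\le\delta h(\mu)/V$,
$$\sigma u\delta\le3u\,\frac\sigma V\,h(\mu).$$
From $\delta\le\sqrt{3\kappa}$, $u\le3$ and $h(\mu)\ge m$,
$$\sigma u\delta\le V\kappa+\frac{3\sigma^2u^2}{4V}\le V\kappa+3u\,\frac{\sigma^2}{Vm}\,h(\mu).$$
By (5), one of these bounds is at most $V\kappa+3\epsilon uh(\mu)$. Finally, $h(\mu)\le2h(\lambda^+)$. ∎

## 6 Regret analysis: proof of Theorem 1

Fix a phase $I$ and condition on the history before it. Index its epochs by $j$. Let $\lambda^j$ be the closing price of epoch $j$, and let $\lambda^0$ be the initial price. Write $h_j$, $A_j$ and $\hat A_j(\pi)$ for the values at $\lambda^j$ at the end of epoch $j$. Let $\bar\lambda_t$ be the closing price of the epoch containing $t$, and put
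$$\mathcal K=\sum_j\kappa_j,\qquad M=\sum_{t\in I}\bar\lambda_t\cdot c_t,\qquad U=\rho\sum_{t\in I}\|\bar\lambda_t\|,\qquad\mathrm{Pay}(P)=\sum_{t\in I}\bar\lambda_t\cdot c_t(P).$$

Closing prices depend on the estimation errors in their own epochs. The next lemma charges this dependence to $\mathcal K$.

**Lemma 9.** *There is a random variable $\xi$ with $\mathbb E\xi\le0$ such that every distribution $P$ over $\Pi$ satisfies*
$$\sum_jh_j\le2|I|-r_I(P)+\mathrm{Pay}(P)+V\mathcal K+\frac{2\log N+\xi}\eta.$$

*Proof.* By linearity it suffices to treat a single policy $\pi$. By step 3, the normalizers telescope: $e^{-\eta\sum_jh_j}=\frac1N\sum_{\pi'}e^{-\eta\sum_j\hat A_j(\pi')}$. Hence
$$\sum_jh_j\le\sum_j\hat A_j(\pi)+\frac{\log N}\eta.\tag{8}$$
The estimation error in epoch $j$ is the affine function
$$E_j(\lambda)=\sum_{t\text{ in epoch }j}\Big(\omega_t(\pi)\ell_t(\lambda)-\big(2-r_t(\pi)+\lambda\cdot c_t(\pi)\big)\Big).$$
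Fix $\lambda$ in the box $\mathcal B$ of this epoch. Condition on the context and all outcomes of round $t$. Let $p=p_t(\pi(x_t))$, and let $y\in[0,\gamma]$ be $\eta$ times the loss of action $\pi(x_t)$ at price $\lambda$. Using $e^s-1\le s/(1-s)$ for $0\le s<1$,
$$\mathbb E\,e^{\eta\omega_t(\pi)\ell_t(\lambda)}=1+p\big(e^{y/(p+\gamma)}-1\big)\le1+y.$$
Averaging over the context and outcomes shows that $e^{\eta E_j(\lambda)}$ is a supermartingale during the epoch.

Let $Z_j$ be the average of $e^{\eta E_j(\lambda)}$ over the $2^{d-1}$ vertices of $\mathcal B$. It starts at $1$ when the epoch starts. The running product of the $Z_j$ is therefore a supermartingale, and $\mathbb E\prod_jZ_j\le1$ at the end of the phase.

By Lemma 8, there is a product distribution on the vertices with mean $\lambda^j$. Its $i$-th sign has mean $2\delta_i$, so its relative entropy to the uniform distribution is at most $\sum_i4\delta_i^2\le12\kappa_j$. The Gibbs variational inequality gives
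$$\eta E_j(\lambda^j)\le12\kappa_j+\log Z_j.$$
Sum over $j$, apply (3) to $Z(\pi)=\prod_jZ_j$, note that $12/\eta\le V$, and substitute into (8). ∎

**The benchmark's payments.** Let $P$ be $\sigma$-paced. Every epoch but the last ends with $h(\mu)\ge m$. So Lemmas 4 and 8 give
$$\mathrm{Pay}(P)\le U+3\sigma+V\mathcal K+6\epsilon\sum_ju_jh_j.\tag{9}$$

**The algorithm's payments.** By first-order optimality in step 2, every $\lambda^*\in\mathcal Y$ satisfies
$$\lambda^j\cdot g_j\ge\lambda^*\cdot g_j+6V\big(\kappa_j+\Delta(\lambda^*,\lambda^j)-\Delta(\lambda^*,\lambda^{j-1})\big).$$
The numbers $z_i=(\lambda_i^*-\lambda_i^0)/(\lambda_i^0+1/d)$ satisfy $\sum_iz_i\le1$ and $1+z_i\ge\rho/2$. Hence $\Delta(\lambda^*,\lambda^0)\le1+(d-1)\log(2/\rho)\le D$. Summing over $j$ and taking the best vertex $\lambda^*$ of $\mathcal Y$,
$$M-U\ge X/\rho-6VD+6V\mathcal K.\tag{10}$$
The term $6V\mathcal K$ is the surplus from pricing retroactively.

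**Combining the bounds.** Let $\theta=1-140\epsilon$. Apply Lemma 9 to the mixture that puts weight $\theta$ on $P$ and the rest on the null policy. With (9), this gives
$$\sum_j(1-6\epsilon u_j)h_j\le2|I|-\theta r_I(P)+\theta U+3\sigma+2V\mathcal K+\frac{2\log N+\xi}\eta.$$
By Lemma 7, the left side is at least $\sum_j(1-20\epsilon u_j)A_j-V\mathcal K$. Here $\sum_jA_j=2|I|-G+M$.

Since $\lambda^j$ lies in the box around $\lambda^{j-1}$, we have $\|\lambda^{j-1}\|\le2\|\lambda^j\|+1$. Thus $u_j\le\min\{3,\ 3\rho+2\rho\|\lambda^j\|\}$, and so
$$\sum_ju_jA_j\le6\rho|I|+4U+3M.$$
Substituting and using $\theta+80\epsilon=1-60\epsilon$,
$$\theta r_I(P)+(1-60\epsilon)(M-U)\le G+120\epsilon\rho|I|+3\sigma+3V\mathcal K+\frac{2\log N+\xi}\eta.$$
Now apply (10). As $1-60\epsilon\ge\theta\ge\frac12$, the surplus absorbs $3V\mathcal K$:
$$\theta\big(r_I(P)+X/\rho\big)\le G+120\epsilon\rho|I|+3\sigma+6VD+\frac{2\log N}\eta+\frac\xi\eta.$$
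We have $\epsilon\rho|I|\le2R$, $\sigma\le R$, $VD=32R$ and $(\log N)/\eta\le R$. So (4) holds with $\zeta=\xi/\eta$, and Lemma 5 proves Theorem 1. ∎

## 7 Lower bound: proof of Theorem 2

### 7.1 Bursty mixtures

Mixtures of few policies can shift a little consumption independently in many time blocks.

**Lemma 10.** *Let $k=gn$ for positive integers $g,n$. There is a set $\Theta\subseteq\{\pm1\}^k$ with $|\Theta|\le3k^2\,11^g$ whose convex hull contains $\big[-\frac1{4\sqrt n},\frac1{4\sqrt n}\big]^k$.*

*Proof.* Fix $z$ with $\|z\|=1$ and split its coordinates into $g$ groups of size $n$. Draw $\theta$ uniformly from $\{\pm1\}^k$. For a group $J$, the symmetric variable $S=\sum_{i\in J}\theta_iz_i$ has $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32>1/11$,
$$S\ge\tfrac12\|z_J\|_2\ge\|z_J\|/(2\sqrt n).$$
The groups are independent, so $\theta\cdot z\ge1/(2\sqrt n)$ with probability at least $11^{-g}$.

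Among $3k^2\,11^g$ independent draws, all fail with probability at most $e^{-3k^2}$. The unit $\ell_1$ sphere has a $\frac1{4\sqrt n}$-net of size at most $(9\sqrt n)^k<e^{3k^2}$. Hence some sample $\Theta$ succeeds on the whole net. It follows that $\max_{\theta\in\Theta}\theta\cdot z\ge\|z\|/(4\sqrt n)$ for all $z$, and the claim follows by separation. ∎

**Parameters.** Let $y=T/\sigma\in[1,T/2]$, and set
$$g=\min\{\lfloor y\rfloor,\lfloor\tfrac12\log_{11}N\rfloor\},\qquad n=\lfloor(y/g)^{2/3}\rfloor,\qquad k=gn,\qquad\beta=\frac k{4y}.$$
Then $g,n\ge1$ and $\frac12g^{1/3}y^{2/3}\le k\le y$. Also $\beta\le1/(4\sqrt n)$, and $3k^2\,11^g+1\le4y^2\sqrt N\le N$.

**The instance.** Let $s_1,\dots,s_k$ be independent uniform signs, and let $\alpha=1/(2\lceil\sqrt{2k}\rceil)$. Put $v_0=\frac12$ and $v_j=v_{j-1}+\alpha s_j$, except that the walk stays at $0$ or $1$ once it gets there. This is a martingale in $[0,1]$ with $\mathbb E(v_k-\frac12)^2\le k\alpha^2\le\frac18$. So it is absorbed with probability at most $\frac12$.

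The context is the round number. Form $k$ blocks, each with two halves of length $w=\lfloor T/(2k)\rfloor\ge T/(4k)$. There is one non-null action. In block $j$ it consumes $2\rho$, and it pays $v_{j-1}$ in the first half and $v_j$ in the second. In any leftover rounds it consumes $\rho$ and pays $v_k/2$.

Besides the null policy, $\Pi$ has one policy for each $\theta$ in the set from Lemma 10. This policy acts in the first half of block $j$ if $\theta_j=-1$, in the second half if $\theta_j=1$, and in all leftover rounds.

**The algorithm's reward.** In each round, the reward equals the consumption times the current value of the walk, divided by $2\rho$. That round's consumption, and whether the round is counted, are determined before any later step of the walk is seen. By the martingale property, we may replace the current value by $v_k$ in expectation. The counted rounds consume at most $B$, so the expected reward is at most $B\,\mathbb E[v_k]/(2\rho)=T/4$.

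**The benchmark's reward.** By Lemma 10, some mixture $P$ has $\mathbb E_P[\theta]=\beta s$. In block $j$ it acts with probability $(1-\beta s_j)/2$ in the first half and $(1+\beta s_j)/2$ in the second. Its consumption up to any round $t$ is within $\rho\beta w\le\rho\sigma/8$ of $\rho t$. Thus $P$ is $\sigma$-paced, and its total consumption is exactly $B$. Averaged over $s$, its reward is
$$\frac T4+\frac{\beta w}2\,\mathbb E\sum_js_j(v_j-v_{j-1})\ \ge\ \frac T4+\frac{\beta wk\alpha}4\ =\ \frac T4+\Omega(\sigma\sqrt k).$$
So some fixed $s$ gives regret $\Omega(\sigma\sqrt k)=\Omega(\sigma^{2/3}T^{1/3}g^{1/6})$. Since $g=\Omega(\min\{T/\sigma,\log N\})$, part (a) follows. ∎

### 7.2 The i.i.d. term

Let $k=K-1$, $n=\lfloor\log N/\log K\rfloor$ and $\epsilon=\min\{\frac12,\frac14\sqrt{nk/B}\}$. There are $n$ equally likely contexts. Each has a *good* action, drawn independently and uniformly from the $k$ non-null actions. Every non-null action pays $1$. Its consumption is Bernoulli, with mean $\rho$ if it is good and $(1+\epsilon)\rho$ otherwise.

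Let $\Pi$ contain the null policy and all $k^n$ maps into non-null actions. Then $|\Pi|\le N$ and $\mathrm{OPT}_\sigma=T$. We let the algorithm play the null action after it stops.

Fix a context $x$ and the good actions of the other contexts. Let $\mathbb P_a$ be the law of the history when $a$ is good for $x$, and $\mathbb P_0$ the law when no action is good for $x$. The relative entropy between the two Bernoulli laws is at most $2\epsilon^2\rho$. By the chain rule,
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le2\epsilon^2B/n.$$
By Pinsker's inequality, in any round with context $x$ the algorithm plays the good action with probability at most $\frac1k+\epsilon\sqrt{B/(nk)}\le\frac34$.

Let $Y\ge\mathrm{REW}$ be the expected number of non-null plays. Total consumption is at most $B+1$, so $\rho\big((1+\epsilon)Y-\frac34\epsilon T\big)\le B+1$. Since $B\ge512$ implies $\epsilon\ge8/B$,
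$$T-Y\ge\frac{\epsilon T/4-T/B}{1+\epsilon}\ge\frac{\epsilon T}{12}.$$
This proves part (b). ∎

## 8 Many resources (proof of Theorem 3)

Use restarts with $\chi=0$ and $\mathcal R(H)=\sqrt{\Gamma H}$, where $\Gamma=(K\log N+\log d)/\rho+\sigma\log d$. Within a phase, set
$$\eta=\frac{\epsilon\rho}{4K},\qquad\beta=\frac\epsilon{1+2\rho\sigma}.$$

**The algorithm.** Let $S_t$ be the sum of $c_s-\rho\mathbf 1$ over the earlier rounds of the phase. Put
$$\lambda_{t,i}=\frac1\rho\cdot\frac{e^{\beta S_{t,i}}}{1+\sum_{i'}e^{\beta S_{t,i'}}},\qquad\Lambda_t=\|\lambda_t\|,\qquad\gamma_t=\eta(1+\Lambda_t).$$
Each policy starts the phase with weight $1$. Let $q_t(a)$ be the fraction of the total weight on policies that play $a$ on $x_t$. The action distribution, and the *score* $f$ of an outcome $(r,c)$, depend on the price level:

- If $\Lambda_t\le1$, then $p_t(a)\propto q_t(a)+\gamma_t$ and $f=r-\lambda_t\cdot c+\Lambda_t\ge0$.
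- If $\Lambda_t>1$, then $p_t(a)\propto(q_t(a)-\gamma_t)_+$ and $f=r-\lambda_t\cdot c-1\le0$.

After observing the score $f_t$, multiply the weight of each policy that plays $a_t$ by $1+\eta f_t/q_t(a_t)$. Note that $K\gamma_t\le\epsilon/2$ and $\eta|f|\le\gamma_t$, so $p_t$ is well defined and the weights stay positive. Define $M$, $U$ and $\mathrm{Pay}$ as in Section 6, with $\lambda_t$ in place of $\bar\lambda_t$.

**Policy weights.** Each round multiplies the total weight by at most $1+\eta f_t$. So each final weight is at most $Ne^{\eta\sum_tf_t}$.

Fix $\pi$, and condition on the context and all outcomes of round $t$. Let $p,q,f$ refer to the action $\pi(x_t)$. The reciprocal of the weight of $\pi$ is multiplied in expectation by $1-\eta f\,\frac p{q+\eta f}$, where the fraction is read as $0$ if $p=0$. This fraction is at least $1-K\gamma_t$ in the first case and at most $1+2K\gamma_t$ in the second. So the multiplier is at most $1-\eta f+2K\gamma_t\eta|f|$.

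The quantity $2K\gamma_t|f|$ is at most $\epsilon\rho(r+\Lambda_t)$ in the first case and $\epsilon\rho\Lambda_t(1+\lambda_t\cdot c)$ in the second. Both are at most $\epsilon(r+\lambda_t\cdot c+\rho\Lambda_t)$. Writing $f_t(\pi)$ for the expected score of $\pi$, it follows that
$$Z(\pi)=\frac1{\mathrm{weight}(\pi)}\exp\Big(\eta\sum_t\big[f_t(\pi)-\epsilon\big(r_t(\pi)+\lambda_t\cdot c_t(\pi)+\rho\Lambda_t\big)\big]\Big)$$
is a supermartingale starting at $1$. Apply (3) and the bound on the final weights. The offsets in the scores cancel, and every distribution $P$ satisfies
$$G-M\ge(1-\epsilon)r_I(P)-(1+\epsilon)\mathrm{Pay}(P)-\epsilon U-\frac{2\log N+\xi}\eta.\tag{11}$$

**Prices.** The potential $\frac1{\rho\beta}\log(1+\sum_ie^{\beta S_{t,i}})$ starts at $\frac{\log d}{\rho\beta}$ and ends at no less than $X/\rho$. Its increment in round $t$ is at most
$$\frac1\beta\sum_i\lambda_{t,i}\big(e^{\beta(c_{t,i}-\rho)}-1\big)\le(1+\beta)\lambda_t\cdot c_t-(1-\beta)\rho\Lambda_t.$$
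Here we used $e^z-1\le z+z^2$ for $|z|\le1$, and $(c_{t,i}-\rho)^2\le c_{t,i}+\rho$. Hence
$$M\ge(1-2\epsilon)(U+X/\rho)-\frac{\log d}{\rho\beta}.\tag{12}$$
Also $\lambda_{t+1,i}\le e^{\beta c_{t,i}}\lambda_{t,i}\le(1+2\beta c_{t,i})\lambda_{t,i}$. For $\sigma$-paced $P$, Lemma 4 therefore gives $\mathrm{Pay}(P)\le U+\sigma+\epsilon M$.

**Combining the bounds.** Apply (11) to the mixture that puts weight $1-5\epsilon$ on $P$ and the rest on the null policy. Then use (12):
$$\begin{aligned}G&\ge(1-6\epsilon)r_I(P)+(1-\epsilon)M-(1-3\epsilon)U-\sigma-\frac{2\log N+\xi}\eta\\&\ge(1-6\epsilon)\big(r_I(P)+X/\rho\big)-\frac{\log d}{\rho\beta}-\sigma-\frac{2\log N}\eta-\frac\xi\eta.\end{aligned}$$
The three deterministic error terms are $O(\Gamma/\epsilon)=O(\mathcal R(H))$. So (4) holds, and Lemma 5 proves Theorem 3. ∎

## 9 Conclusions and open questions

The guarantee of BLS holds against an adaptive adversary, with a smaller leading factor, provided that the benchmark spends evenly. For large policy sets, we have determined the cost of relaxing this proviso. Several questions remain.

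First, our lower-bound instances have $\mathrm{OPT}_\sigma=\Theta(T)$. We do not claim that (2) is tight when $\mathrm{OPT}_\sigma\ll T$.

Second, the factors $\sqrt{\log K}$ and $\sqrt{d\log(eT/B)}$ separate our upper and lower bounds. It would be useful to obtain the $\sigma^{2/3}$ term with the logarithmic dependence on $d$ of Theorem 3.

Third, our algorithms take $\sigma$ as an input and enumerate $\Pi$. We do not know the cost of adapting to $\sigma$, or whether these rates can be reached with an optimization oracle.
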